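\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[height=9.5in,width=7in]{geometry}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{prop}[theo]{\bf Proposition}
\newtheorem{lem}[theo]{\bf Lemma}
\newtheorem{defn}[theo]{\bf Definition}
\numberwithin{equation}{section}

\newcommand{\QED}{\hfill\vrule depth0pt height6pt width6pt\par\medskip}
\newcommand{\PROOF}{\noindent{\bf Proof:} }
\newcommand{\REMARK}{\medskip\noindent{\bf Remark:} }
\newcommand{\HH}{\mathbb{H}}
\newcommand{\HB}{\overline{\mathbb{H}}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Flocks on the Line and on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear decentralized flocks of $N$ identical agents behind a leader. The equations may
have any order and any finite range, and the decentralized boundary conditions are arbitrary.
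We give a criterion for flock stability that consists of three conditions. In strict form they
are sufficient. In non-strict form they are necessary for generic flocks that are non-degenerate
at frequency zero. Under the strict conditions we determine the transient caused by the start of
the leader, which has size $N$, up to $O(\sqrt N)$, uniformly in time. It solves a wave equation
that does not depend on the boundary conditions.

Flocks are usually analyzed by placing them on a circle, a method that rests on conjectures of
Cantos and Veerman. We prove the transient formulas that they derived from these conjectures.
They also conjectured that instability on the circle rules out flock stability on the line.
We prove this for the standard nearest neighbor models of order two and three, for all gains,
and we show that it is false for next nearest neighbors.
\end{abstract}

\section{Introduction}
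\label{chap:intro}

We consider $N$ agents that move on the line behind a leader. In the basic example the deviation
$z_k$ of agent $k$ from its assigned position satisfies
\begin{equation}
\ddot z_k=\sum_{j=-p}^{q}\left(\rho_{x,j}\,z_{k+j}+\rho_{v,j}\,\dot z_{k+j}\right),
\qquad \sum_j\rho_{x,j}=\sum_j\rho_{v,j}=0\;,
\label{eq:basic}
\end{equation}
except near the two ends, where the equations have to be modified. At $t=0$ the leader $z_0$
starts to move with unit velocity. The flock is called \emph{flock stable} if it is
asymptotically stable for large $N$ and the resulting transient grows less than exponentially
in $N$. In this paper we ask which flocks are flock stable, and what their transients are.

The matrices that act on positions and on velocities in (\ref{eq:basic}) do not commute in
general, so their separate spectra do not answer these questions. With periodic boundary
conditions they do commute, and long waves then travel with two \emph{signal velocities} $c_+$
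and $c_-$ \cite{CVH}. Cantos and Veerman \cite[Definition 3.2]{CV} proposed principles to carry
this information from the circle to the line. These amount to two conjectures.

\medskip\noindent
{\bf Conjecture 1:} If the system on the circle is unstable, then the flock on the line is not
flock stable.

\smallskip\noindent
{\bf Conjecture 2:} The transient of a flock stable flock obeys the wave equation with
velocities $c_\pm$, with one fixed and one free boundary condition, whatever the actual boundary
conditions are.

\medskip\noindent
The same conjectures are the basis of the theory of third order platoons in \cite{HMV} and of
next nearest neighbor flocks in \cite[Section 3]{HCCV}. Veerman, Hammond, and Baldivieso
\cite[Section 7]{VHB} ask for a mathematical foundation of this method. For a single tridiagonal
matrix they show that the boundary can defeat it by creating \emph{special eigenvalues}, and
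they leave open for which boundary conditions it predicts the leading eigenvalues.

We find that flock stability is governed by three conditions. First, every wave that leaves the
leader must decay, and must decay by more than any returning wave grows. Second, there must be
no unstable special eigenvalues. Third, either both long waves travel away from the leader, or
the reflection coefficient $c_-/c_+$ has modulus at most one. The strict forms of these
conditions imply flock stability and the conclusion of Conjecture 2, for all times
(Theorem \ref{theo:main}). The non-strict forms are necessary for generic flocks that are
non-degenerate at frequency zero (Theorem \ref{theo:necessary}). We do not decide all the
borderline cases, in which an equality occurs on the imaginary axis or the signal velocities
vanish or coincide.

The first condition is weaker than stability on the circle, because it allows returning waves to
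grow. We use this to disprove Conjecture 1 for next nearest neighbors
(Theorem \ref{theo:counter}). In the nearest neighbor models of \cite{CV} and \cite{HMV} the
third condition makes up the difference, and Conjecture 1 holds with no genericity assumption
(Theorem \ref{theo:nn}).

Nearest neighbor flocks with proportional position and velocity matrices were treated in
\cite{VST} and \cite{TVS}. For second order nearest neighbor flocks with one particular boundary
condition, Herman, Knorn, and Ahl\'en \cite{HKA} used an energy function to prove stability and
polynomial bounds when the position coupling is symmetric and the velocity coupling favors the
front. String stability for disturbances near the leader was studied in \cite{FS}. Martinec,
Herman, and \v{S}ebek \cite{MHS} split nearest neighbor responses into two waves and computed
their reflections. They showed, under stability assumptions on these waves, that asymmetric
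position coupling amplifies one of them. Our treatment of non-zero frequencies follows the
classical theory of banded Toeplitz matrices \cite{Widom,SchSp,BW} and of boundary conditions for
difference schemes \cite{GKS,Tref}; see \cite{SaSch} for differential equations. The main
difficulty is at frequency zero, where every decentralized flock is degenerate from the point of
view of that theory.

Section \ref{chap:associated} defines the polynomial associated to a flock and a function $W$
that encodes its boundary conditions. Section \ref{chap:special} treats the special eigenvalues,
and Section \ref{chap:zero} the eigenvalues near zero. We combine them in
Section \ref{chap:main} to obtain the main theorem, and prove the converse in
Section \ref{chap:necessary}. Section \ref{chap:applications} contains the applications.

\section{The Associated Polynomial and the Boundary Function}
\label{chap:associated}

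We write $D=d/dt$, $t_+=\max\{t,0\}$, $s=\sigma+i\omega$, and $\HH=\{\sigma>0\}$. The constants
$C,c_0>0$ and $\theta\in(0,1)$ may change from line to line. They do not depend on $N$, $k$, $s$,
or $t$.

\begin{defn}
Fix $m\geq2$, $p,q\geq1$, and $\ell\geq\max\{p,q\}$. A \underline{flock} is the family, for
large $N$, of the systems
\begin{align*}
\textstyle\sum_{j=0}^{\ell}b_{kj}(D)\,z_j&=0 && (1\leq k\leq p) && \text{front,}\\
\textstyle\sum_{j=-p}^{q}a_j(D)\,z_{k+j}&=0 && (p<k\leq N-q) && \text{bulk,}\\
\textstyle\sum_{j=1}^{\ell}\tilde b_{kj}(D)\,z_{N+1-j}&=0 && (1\leq k\leq q) && \text{rear.}
\end{align*}
The coefficients are real polynomials independent of $N$. The polynomials $b_{kk}$, $a_0$,
$\tilde b_{kk}$ are monic of degree $m$, and the others have lower degree. In each equation the
sum of the coefficients is divisible by $s^2$.
\label{def:flock}
\end{defn}

The last requirement says that the flock is \emph{decentralized}: the coherent motions
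$z_k=x_0+v_0t$ are solutions. We allow $a_{-p}$ and $a_q$ to vanish, so any fixed number of
equations may be modified at each end.

Replacing $D$ by $s$ gives a linear system for $(z_1,\dots,z_N)$ with matrix $M_N(s)$. Its right
hand side is $b(s)z_0$ in the first $p$ rows, where $b=-(b_{10},\dots,b_{p0})^T$, and zero in the
others. The \emph{eigenvalues} of the flock are the zeros of the monic polynomial $\det M_N$.
Let $(T_1(s),\dots,T_N(s))$ be the solution for $z_0=1$. Since the flock is decentralized,
$T_k-1$ has at least a double zero at $s=0$, unless $0$ is an eigenvalue.

The \emph{response} $z_k(t)$ is the solution with $z_0=t_+$ that vanishes for $t<0$. Its Laplace
transform is $T_k/s^2$, so that
\begin{equation}
|1-T_N(s)|\leq\frac{|s|^2}{\sigma}\,\sup_t|z_0(t)-z_N(t)|\qquad(s\in\HH)\;.
\label{eq:laplace}
\end{equation}

\begin{defn}
The flock is \underline{flock stable} if for all large $N$ its eigenvalues have negative real
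part, and $\sup_t|z_0(t)-z_N(t)|\leq e^{o(N)}$.
\end{defn}

\begin{defn}
The \underline{associated polynomial} is $P(s,\mu)=\sum_ja_j(s)\mu^j$. It is
\underline{balanced} if $\partial_\mu P(0,1)=0$. We say that the \underline{circle is unstable}
if $P$ has a zero with $s\in\HH$ and $|\mu|=1$. We say that the \underline{circle is stable} if
$(0,1)$ is the only zero with $s\in\HB$ and $|\mu|=1$.
\end{defn}

The eigenvalues under periodic boundary conditions are the solutions $s$ of $P(s,\mu)=0$,
$\mu^N=1$, which explains these names.

Let $\mu_1(s),\dots,\mu_{p+q}(s)\in\CC\cup\{\infty\}$ be the roots of $\mu^pP(s,\mu)$ in order of
increasing modulus. Let $\Omega$ be the open set where $P(s,\cdot)\not\equiv0$ and
$|\mu_p|<|\mu_{p+1}|$. On $\Omega$ we call the first $p$ roots \emph{forward} and the others
\emph{backward}. As $s\to\infty$ these tend to $0$ and to $\infty$ respectively, so $\Omega$
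contains all large $s$. On $\Omega$ we have a factorization with analytic coefficients,
\begin{equation}
P=\kappa(s)P_fP_b\;,\qquad P_f=\prod_{i\leq p}(1-\mu_i/\mu)\;,\qquad
P_b=\prod_{i>p}(1-\mu/\mu_i)\;,\qquad\kappa\neq0\;.
\label{eq:factor}
\end{equation}
A \emph{forward solution} $u\in\CC^N$ satisfies the recurrence given by $P_f$. It is determined
by $\xi=(u_1,\dots,u_p)$ through $u_k=(F^{k-1}\xi)_1$, where $F(s)$ is a companion matrix whose
eigenvalues are the forward roots. A \emph{backward solution} $w$ satisfies the recurrence given
by $P_b$. It is determined by $\eta=(w_N,\dots,w_{N-q+1})$ through $w_k=(G^{N-k}\eta)_1$, where
the eigenvalues of $G(s)$ are the inverses of the backward roots.

\begin{lem}
For $s\in\Omega$, every solution of the bulk equations is in a unique way the sum of a forward
and a backward solution.
\label{lem:split}
\end{lem}

\PROOF
Let $\Pi_n$ be the space of polynomials in $\mu$ of degree less than $n$. Identify $z\in\CC^N$
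with the linear form $\mu^{k-1}\mapsto z_k$ on $\Pi_N$. The bulk, forward, and backward solutions
are the annihilators of $\mu^pP\,\Pi_{N-p-q}$, $\mu^pP_f\,\Pi_{N-p}$, and $P_b\,\Pi_{N-q}$. They
have dimensions $p+q$, $p$, and $q$, and the first contains the other two. Since $\mu^pP_f$ is
monic of degree $p$ and coprime to $P_b$, we have $\mu^pP_f\Pi_{N-p}+P_b\Pi_{N-q}=\Pi_N$. Hence
only $0$ is both forward and backward.
\QED

The proof uses only that the factors are coprime, so it also applies to other groupings of the
roots. Our first condition is
\begin{equation}
|\mu_p(s)|<\min\{1,|\mu_{p+1}(s)|\}\;.
\label{eq:A}
\end{equation}
We say that {\bf (A)} holds if (\ref{eq:A}) is true on $\HH$, and that {\bf (A$^*$)} holds if it
is true on $\HB\setminus\{0\}$.

\begin{defn}
$P$ is \underline{wave-like} if $\mu=1$ is the only zero of $P(0,\cdot)$ on the unit circle, and
\begin{equation*}
P(s,e^x)=\lambda\,(s+c_+x)(s+c_-x)+O(|s|^3+|x|^3)
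\end{equation*}
with $\lambda\neq0$ and with distinct non-zero \underline{signal velocities} $c_\pm$.
\end{defn}

In that case the implicit function theorem, applied to $x/s$, shows that the two roots near $1$
are $e^{\phi_\pm(s)}$ with $\phi_\pm$ analytic. We write
\begin{equation}
\phi_\pm=-\frac{s}{c_\pm}+d_\pm s^2+O(s^3)\;,\qquad\psi=\phi_+-\phi_-\;,\qquad
\tau=\frac1{c_+}-\frac1{c_-}\;,\qquad R=\frac{c_-}{c_+}\neq1\;.
\label{eq:phi}
\end{equation}
The names in the next definition are taken from \cite{HCCV}.

\begin{defn}
Let $P$ be wave-like and let (A) hold. The flock has \underline{Type I} if
$\mu_p(0)=\mu_{p+1}(0)=1$; we then label the velocities so that $e^{\phi_+}$ is the forward root
on $\HH$. It has \underline{Type II} if $\mu_{p-1}(0)=\mu_p(0)=1$; we then label them so that
$|c_-|\leq|c_+|$.
\end{defn}

In Type I, (A) gives $\re\phi_+<0$ and $\re\psi<0$ for small $s\in\HH$. Thus $c_+>0$ and
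$\tau>0$. In Type II it gives $\re\phi_\pm<0$, so $0<c_-<c_+$. In both cases $\phi_\pm$ are real
for real $s$, and (\ref{eq:factor}) continues analytically from $\HH$ to a disc around $0$.

\begin{defn}
Let $A(s)\xi$ be the result of applying the first $p$ rows of $M_N$ to a forward solution. Let
$E(s)\eta$ be the result of applying the rear equations to a backward solution. The
\underline{boundary function} is $W=\det A\det E$, except that in Type I it is
$W=s^{-1}\det A\det E$. We say that {\bf (B)} holds if $W\neq0$ on $\HH$, and that
{\bf (B$^*$)} holds if $W\neq0$ on $\HB$.
\end{defn}

The square matrices $A$ and $E$ do not depend on $N$. In Type I the constant vector is a backward
solution at $s=0$ and satisfies the rear equations. So $\det E(0)=0$, and $W$ is analytic at $0$.
The function $W$ plays the role of the auxiliary polynomial of \cite{VHB}.

\begin{lem}
i: If $P$ is not balanced, then the root near $1$ has modulus one for some arbitrarily small
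$s\in\HH$.\\
ii: If the circle is stable, then $P$ is balanced and $|\mu_p|<1<|\mu_{p+1}|$ on
$\HB\setminus\{0\}$. In particular (A$^*$) holds. If $P$ is also wave-like, then $c_\pm$ are real,
and $e^{\phi_\pm}$ is forward exactly when $c_\pm>0$.
\label{lem:circle}
\end{lem}

\PROOF
In part i the root is simple, and its logarithm is analytic and $O(s^2)$. The real part of such a
function vanishes identically or takes both signs on every half disc around $0$ in $\HH$. In part
ii no root crosses the unit circle on the connected set $\HB\setminus\{0\}$. So the roots are
distributed as they are for large $s$, and each of $\re\phi_\pm$ has constant sign for small
$s\in\HH$.
\QED

\section{Special Eigenvalues}
\label{chap:special}

\begin{prop}
i: Every isolated zero of $\det A\det E$ in $\Omega$ is the limit of eigenvalues as
$N\to\infty$.\\
ii: Let $K\subset\Omega$ be closed in $\CC$, with $\det A\det E\neq0$ on $K$. For large $N$ there
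are no eigenvalues in $K$. If also $|\mu_p|<1$ on $K$, then $|T_k(s)|\leq C\theta^k/(1+|s|)$
on $K$.
\label{prop:special}
\end{prop}

\PROOF
Let $s_0\in\Omega\cup\{\infty\}$. Choose $r>0$ and $\theta<1$ with $|\mu_p(s_0)|<\theta r$ and
$r/\theta<|\mu_{p+1}(s_0)|$, taking $r\leq1$ if $|\mu_p(s_0)|<1$. By Cauchy's formula,
$\|F^j\|\leq C(\theta r)^j$ and $\|G^j\|\leq C(\theta/r)^j$ near $s_0$. Use Lemma \ref{lem:split}
and put $\eta=r^N\eta'$. The front and rear equations become
\begin{equation}
A\xi+O(\theta^N)\,\eta'=b\,z_0\;,\qquad O(\theta^N)\,\xi+E\eta'=0\;,
\label{eq:block}
\end{equation}
with analytic coefficients. The determinant of this system is $\det A\det E+O(\theta^N)$, so
part i follows from Rouch\'e's theorem.

If $A$ and $E$ are invertible at $s_0$ and $z_0=1$, then $\xi=O(|b|)$ and $\eta'=O(\theta^N|b|)$
near $s_0$. Hence $|T_k|\leq C(\theta r)^k|b|$. At $s_0=\infty$ we first divide the equations by
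$s^m$, and note that $s^{-m}A\to I$, $s^{-m}E\to I$, and $s^{-m}b=O(1/s)$. Part ii follows because
$K\cup\{\infty\}$ is compact.
\QED

\begin{lem}
If (\ref{eq:A}) holds on $\HH\cup\{0\}$, then the flock is not flock stable.
\label{lem:behind}
\end{lem}

\PROOF
The function $\det A\det E$ is analytic on the union of $\HH$ and a disc around $0$, and is
non-zero for large $s$. So $\|A^{-1}\|+\|E^{-1}\|\leq C|s|^{-n}$ near $0$ for some $n$. Take
$s=e^{-\epsilon N}$ with $\epsilon>0$ small. Equation (\ref{eq:block}) with $s_0=0$ gives
$T_N(s)=O(e^{2n\epsilon N}\theta^N)$, which tends to $0$. By (\ref{eq:laplace}),
$\sup_t|z_0-z_N|\geq e^{\epsilon N}/2$ for large $N$.
\QED

\section{Eigenvalues Near Zero}
\label{chap:zero}

At $s=0$ the roots $e^{\phi_\pm}$ collide. We therefore keep them together, and describe the
corresponding solutions by their Cauchy data. For small $\delta>0$ let
$\Sigma_N=\{|s|\leq\delta,\ \sigma\geq-1/N\}$. On this set the real parts of $N\phi_+$ and
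$N\psi$ (Type I), or of $N\phi_\pm$ (Type II), are bounded above.

\begin{prop}
Let the flock have Type I or II, with $W(0)\neq0$. Let $\delta$ be small and $N$ large.\\
i: In Type I, the eigenvalues in $|s|\leq\delta$ are the zeros of an analytic function
\begin{equation}
\Delta_N(s)=1-\rho(s)\,e^{N\psi(s)}+O(\theta^N)\;.
\label{eq:Delta}
\end{equation}
Here $\rho$ is analytic, real for real $s$, independent of $N$, and $\rho(0)=R$. On $\Sigma_N$,
for $1\leq k\leq N$,
\begin{equation}
\Delta_NT_k=e^{k\phi_+}\left(1-R\,e^{(N-k)\psi}+O(s)\right)+O(\theta^N)\;.
\label{eq:TI}
\end{equation}
ii: In Type II, on $\Sigma_N$, for $1\leq k\leq N$,
\begin{equation}
(1-R)\,T_k=e^{k\phi_+}-R\,e^{k\phi_-}+O(s)+O(\theta^N)\;.
\label{eq:TII}
\end{equation}
\label{prop:zero}
\end{prop}

\PROOF
Choose $\theta_0<1$ so that for $|s|\leq\delta$ each root other than $e^{\phi_\pm}$ has modulus
less than $\theta_0$ or greater than $1/\theta_0$. Applying the proof of Lemma \ref{lem:split}
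twice, we write each bulk solution uniquely as
\begin{equation*}
z_k=Y(k)+u_k+w_k\;,\qquad(\partial_x-\phi_+)(\partial_x-\phi_-)Y(x)=0\;.
\end{equation*}
Here $u$ belongs to the small roots and $w$ to the large roots. We again denote their coordinates
by $\xi$ and $\eta$, so $|u_k|\leq C\theta_0^k|\xi|$ and $|w_k|\leq C\theta_0^{N-k}|\eta|$. The
dimensions of $\xi$ and $\eta$ are $p-1$ and $q-1$ in Type I, and $p-2$ and $q$ in Type II.

Take $\delta$ so small that $e^{\pm N\phi_\pm}$ and the matrices that send $(Y(0),Y'(0))$ to
$(Y(x),Y'(x))$, $0\leq x\leq N$, are $O(\theta_0^{-N/10})$. A term $O(\theta_0^N)$ multiplied by
at most five such factors is $O(\theta^N)$.

For bounded $j$ we have $Y(x+j)=(1+O(s^2))Y(x)+(j+O(s))Y'(x)$, because $\phi_+\phi_-=O(s^2)$.
Since the flock is decentralized, the front and rear equations take the form
\begin{align}
(b+O(s^2))\,Y(0)+A_1Y'(0)+A_2\,\xi&=b\,z_0+O(\theta_0^N)\,\eta\;,\label{eq:front}\\
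O(s^2)\,Y(N)+E_1Y'(N)+E_2\,\eta&=O(\theta_0^N)\,\xi\;.\label{eq:rear}
\end{align}
All coefficients are analytic. Those on the left are independent of $N$ and real for real $s$.

\smallskip\noindent
\emph{Type I.} The forward solutions are those with $\eta=0$ and $Y'=\phi_+Y$. The backward
solutions are those with $\xi=0$ and $Y'=\phi_-Y$. Up to factors that do not vanish at $0$, we
thus have $\det A=\det(b,A_2)+O(s)$ and $\det E=\phi_-\det(E_1,E_2)+O(s^2)$. So $W(0)\neq0$ says
that the square matrices $(b,A_2)$ and $(E_1,E_2)$ are invertible at $0$. Solving
(\ref{eq:front}) and (\ref{eq:rear}) gives
\begin{equation}
\begin{aligned}
Y(0)-h\,Y'(0)&=(1+O(s^2))z_0+O(\theta_0^N)\eta\;,&
\xi&=O(1)Y'(0)+O(s^2)z_0+O(\theta_0^N)\eta\;,\\
Y'(N)-s^2g\,Y(N)&=O(\theta_0^N)\xi\;,&
\eta&=O(s^2)Y(N)+O(\theta_0^N)\xi\;,
\end{aligned}
\label{eq:effective}
\end{equation}
where $g(s)$ and $h(s)$ are analytic, real for real $s$, and independent of $N$.

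Eliminate $\xi$ and $\eta$. Two equations for $Y(0)$ and $Y'(0)$ remain. Up to $O(\theta^N)$,
their determinant is
\begin{equation*}
\frac{(1-h\phi_+)(\phi_--s^2g)\,e^{N\phi_-}-(1-h\phi_-)(\phi_+-s^2g)\,e^{N\phi_+}}
{\phi_--\phi_+}\;.
\end{equation*}
The first of its two terms has no zeros in the disc. Dividing by it gives (\ref{eq:Delta}) with
\begin{equation*}
\rho=\frac{(1-h\phi_-)(\phi_+-s^2g)}{(1-h\phi_+)(\phi_--s^2g)}\;,\qquad
\rho(0)=\frac{c_-}{c_+}\;.
\end{equation*}
For $z_0=1$, Cramer's rule gives
\begin{equation*}
\Delta_NY(x)=(1+O(s))\left(e^{x\phi_+}-\frac{\phi_+-s^2g}{\phi_--s^2g}\,
e^{N\psi+x\phi_-}\right)+O(\theta^N)\;,
\end{equation*}
where the first factor does not depend on $x$, and the differentiated formula for
$\Delta_NY'(x)$. Note that $N\psi+x\phi_-=x\phi_++(N-x)\psi$. On $\Sigma_N$ it now follows from
(\ref{eq:effective}) that $\Delta_N\xi=O(s)+O(\theta^N)$ and
$\Delta_N\eta=O(s^2e^{N\phi_+})+O(\theta^N)$. Since $\theta_0\leq|e^{\pm\phi_+}|$, we get
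$\Delta_N(u_k+w_k)=O(s\,e^{k\phi_+})+O(\theta^N)$. This proves (\ref{eq:TI}).

\smallskip\noindent
\emph{Type II.} Now $W(0)\neq0$ says that $(b,A_1,A_2)$ and $E_2$ are invertible at $0$. For
$z_0=1$ we find that $Y(0)-1$, $Y'(0)$, and $\xi$ are $O(s^2)+O(\theta^N)$, and that
$\eta=O(s^2)Y(N)+O(1)Y'(N)+O(\theta^N)$. Insert this in
\begin{equation*}
Y(x)=\frac{\phi_-e^{x\phi_+}-\phi_+e^{x\phi_-}}{\phi_--\phi_+}\,Y(0)
+\frac{e^{x\phi_-}-e^{x\phi_+}}{\phi_--\phi_+}\,Y'(0)\;.
\end{equation*}
On $\Sigma_N$ the second fraction is $O(\min\{N,1/|s|\})$, and $Y'(N)=O(s)+O(\theta^N)$. Since
$\phi_+/\phi_-=R+O(s)$, we obtain (\ref{eq:TII}).
\QED

\REMARK
The two equations on the left of (\ref{eq:effective}) are the fixed and the free boundary
condition of Conjecture 2. The actual boundary conditions affect only their higher order terms.

\begin{theo}
Let the flock have Type I, with $W(0)\neq0$. For every solution $\zeta$ of $e^\zeta=R$ there is
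an eigenvalue
\begin{equation*}
s=\frac{\zeta}{\tau N}+O(N^{-2})\;.
\end{equation*}
For fixed $L$, all eigenvalues with $|s|\leq L/N$ have this form. In particular, if $|R|>1$ the
flock is unstable for all large $N$.
\label{theo:leading}
\end{theo}

\PROOF
By (\ref{eq:Delta}), $\Delta_N(\zeta/\tau N)=1-Re^{-\zeta}+O(1/N)$, uniformly for bounded
$\zeta$. The zeros of $1-Re^{-\zeta}$ are simple. Apply Rouch\'e's theorem.
\QED

\section{Stability and Transients of the Flock}
\label{chap:main}

For $0\leq x\leq N$ define
\begin{equation}
Z(x,t)=\begin{cases}
\displaystyle\sum_{j\geq0}R^j\left[\Big(t-\frac{x}{c_+}-j\tau N\Big)_+
-R\,\Big(t-\frac{x}{c_-}-(j+1)\tau N\Big)_+\right]&\text{in Type I,}\\[4mm]
\displaystyle\frac1{1-R}\left[\Big(t-\frac{x}{c_+}\Big)_+-R\,\Big(t-\frac{x}{c_-}\Big)_+\right]
&\text{in Type II.}
\end{cases}
\label{eq:Z}
\end{equation}
This function solves $(\partial_t+c_+\partial_x)(\partial_t+c_-\partial_x)Z=0$ with $Z(0,t)=t_+$.
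It satisfies $\partial_xZ=0$ at $x=N$ in Type I, and at $x=0$ in Type II. The function
$Z(N,t)-t$ is piecewise linear for $t\geq0$. In Type I its corners are at the times $t_j$, where
\begin{equation}
t_j=N\left(\frac1{c_+}+j\tau\right),\qquad Z(N,t_j)-t_j=-R^j\,\frac{N}{c_+}\qquad(j\geq0)\;.
\label{eq:amplitudes}
\end{equation}
In Type II it has its minimum $-N/c_+$ at $t=N/c_+$, and it vanishes for $t\geq N/c_-$.

\begin{theo}
Let the flock have Type I or II and satisfy (A$^*$) and (B$^*$).\\
i: If it has Type II, or Type I with $|R|<1$, then it is flock stable, and for large $N$
\begin{equation}
|z_k(t)-Z(k,t)|\leq C\sqrt N\qquad\text{for all }1\leq k\leq N\text{ and all }t\geq0\;.
\label{eq:main}
\end{equation}
In particular $\sup_t|z_0-z_N|=N/c_++O(\sqrt N)$. The largest real part of an eigenvalue is
$(\log|R|+o(1))/\tau N$ in Type I, and is less than a negative constant in Type II.\\
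ii: If it has Type I with $R=-1$ and $d_+>d_-$, then it is flock stable.\\
iii: In Type I, for any $R$ and any fixed $K_0$, the estimate (\ref{eq:main}) holds for
$t\leq K_0N$.
\label{theo:main}
\end{theo}

\PROOF
We begin with the eigenvalues in part i. The subset of $\Omega$ where $\det A\det E\neq0$ is open
and contains all large $s$. In Type II it contains $\HB$, and hence a half plane
$\sigma\geq-c_0$. In Type I it contains $\{\sigma\geq-c_0,\ |s|\geq\delta\}$ for some
$c_0=c_0(\delta)$. By Proposition \ref{prop:special} these sets are free of eigenvalues, and
\begin{equation}
|T_k(s)|\leq C\theta^k/|s|\qquad(s\in\HB,\ |s|\geq\delta)\;.
\label{eq:far}
\end{equation}
In Type I we have $\re\psi(i\omega)\leq0$ and $\psi'=-\tau+O(\delta)$ in the disc
$|s|\leq\delta$. There, with $C$ independent of $\delta$,
\begin{equation}
|\rho\,e^{N\psi}|\leq(|R|+C\delta)\,e^{-N(\tau\sigma-C\delta|\sigma|)}\;.
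\label{eq:loop}
\end{equation}
As $\delta$ is arbitrarily small, (\ref{eq:Delta}) and Theorem \ref{theo:leading} give the
statement about the eigenvalues.

Next we prove (\ref{eq:main}). Let $\sigma_0=0$ in part i, and $\sigma_0=L/N$ with $L$ large in
part iii. The Laplace transform of $Z(k,\cdot)$ is $\hat T_k/s^2$, where
\begin{equation*}
\hat T_k=e^{-ks/c_+}\,\frac{1-Re^{-(N-k)\tau s}}{1-Re^{-N\tau s}}\quad\text{(Type I)}\;,\qquad
\hat T_k=\frac{e^{-ks/c_+}-Re^{-ks/c_-}}{1-R}\quad\text{(Type II)}\;.
\end{equation*}
In both cases $\hat T_k(0)=1$ and $\hat T_k'(0)=0$; in Type I this uses $R\tau=(R-1)/c_+$. By
(\ref{eq:loop}), the denominators $\Delta_N$ and $1-Re^{-N\tau s}$ are bounded away from zero for
$\sigma\geq\sigma_0$, $|s|\leq\delta$. Since $R\neq1$, the same is true for $|s|\leq\epsilon/N$
if $\epsilon$ is small. On these two sets, Proposition \ref{prop:zero} and (\ref{eq:phi}) give
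\begin{equation*}
|T_k-\hat T_k|\leq C\min\{1,\ |s|+N|s|^2+\theta^N\}\;.
\end{equation*}
For $|s|\geq\epsilon/N$ this is at most $CN|s|^2$. The function $(T_k-\hat T_k)/s^2$ is analytic
in $|s|\leq\epsilon/N$, so by the maximum principle the bound $CN|s|^2$ holds there too. With
(\ref{eq:far}) we conclude that $|T_k-\hat T_k|\leq C\min\{1,N|s|^2\}$ on the whole half plane
$\sigma\geq\sigma_0$. Laplace inversion along $\sigma=\sigma_0$ yields
\begin{equation*}
|z_k(t)-Z(k,t)|\leq Ce^{\sigma_0t}\int_{-\infty}^{\infty}\min\{N,\omega^{-2}\}\,d\omega
=4Ce^{\sigma_0t}\sqrt N\;.
\end{equation*}
This proves parts i and iii.

For part ii, let $s\in\HB$ and $|s|\leq\delta$. The function $\log(-\rho)$ is real for real $s$
and vanishes at $0$, so $\log|\rho|\leq C(\sigma+\omega^2)$. Since $d_+>d_-$, we have
$\re\psi\leq-c_0(\sigma+\omega^2)$. Hence $|\rho\,e^{N\psi}|\leq e^{-c_0N|s|^2}$ for large $N$,
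and $|\Delta_N|\geq c_0/N$ when $|s|\geq\epsilon/N$. For $|s|\leq\epsilon/N$ we have
$|\Delta_N|\geq1$, and so $|1-T_N|\leq CN^2|s|^2$ by the maximum principle. Thus there are no
eigenvalues in $\HB$, and $|T_N|\leq CN$ there. Inversion along the imaginary axis gives
$\sup_t|z_0-z_N|\leq CN^2$.
\QED

The corners of $Z$ are rounded off by diffusion. Let $\Phi$ be the standard normal distribution
function.

\begin{prop}
Let the flock have Type I and satisfy (A$^*$), (B$^*$), and $d_+>\max\{0,d_-\}$. Put
$v_j=2N(d_++j(d_+-d_-))$. Then
\begin{equation*}
\dot z_N(t)=(1-R)\sum_{j\geq0}R^j\,\Phi\Big(\frac{t-t_j}{\sqrt{v_j}}\Big)+O(N^{-1/2})\;,
\end{equation*}
uniformly for $0\leq t\leq K_0N$, and uniformly for all $t\geq0$ if $|R|<1$.
\label{prop:gauss}
\end{prop}

\PROOF
We keep the notation of the previous proof. Let $\tilde\phi_+$ and $\tilde\psi$ be the quadratic
Taylor polynomials of $\phi_+$ and $\psi$. In the strip $\sigma_0\leq\sigma\leq L/N$ set
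\begin{equation*}
\tilde T=\frac{(1-R)\,e^{N\tilde\phi_+}}{1-Re^{N\tilde\psi}}
=(1-R)\sum_{j\geq0}R^je^{-t_js+v_js^2/2}\;.
\end{equation*}
The series converges geometrically. Inverting $\tilde T/s$ along $\sigma=L/N$ gives the sum in
the statement. In the inversion of $(T_N-\tilde T)/s$ we may move the line to $\sigma=\sigma_0$.
On that line, for $|s|\leq\delta$, equation (\ref{eq:TI}) gives
\begin{equation*}
|T_N-\tilde T|\leq C(|s|+N|s|^3)\,e^{-c_0N\omega^2}+C\theta^N\;.
\end{equation*}
The same bound holds for $|s|\leq\epsilon/N$, where the maximum principle improves it to $C|s|$.
For $|s|\geq\delta$ we use (\ref{eq:far}) and $|\tilde T|\leq Ce^{-c_0N\omega^2}$. Altogether the
integral of $|T_N-\tilde T|/|s|$ along the line is $O(N^{-1/2})$.
\QED

\REMARK
For these flocks the order $\sqrt N$ in (\ref{eq:main}) is sharp. On $[t_0-\sqrt N,t_0]$ the
function $Z(N,t)$ vanishes, while $z_N$ changes by at least $c_0\sqrt N$.

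\REMARK
These results answer, for flocks of Type I that satisfy Theorem \ref{theo:main}i, the question
about leading eigenvalues in \cite{VHB}. For all boundary conditions that satisfy (B$^*$), the
eigenvalues of size $1/N$ and the stability margin are determined to leading order by the circle,
through $c_\pm$. These eigenvalues differ from those of the circle, which are
$-2\pi ijc_\pm/N+O(N^{-2})$. For boundary conditions that violate (B), a special eigenvalue makes
the flock unstable.

\section{Necessary Conditions for Flock Stability}
\label{chap:necessary}

Consider a disc in the $s$-plane on which the roots are finite, non-zero, and distinct. Denote
their analytic branches by $\nu_1,\dots,\nu_{p+q}$. Applying the first $p$ rows of $M_N$ to the
vector $z_k=\nu_j^k$ gives a column $\mathcal A_j\in\CC^p$. Applying the rear equations gives
$\nu_j^N\mathcal E_j\in\CC^q$. For $I\subset\{1,\dots,p+q\}$ put $w_I=\prod_{j\notin I}\nu_j$ and
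\begin{equation*}
\Gamma_I=\begin{cases}
\det(\mathcal A_j)_{j\in I}\,\det(\mathcal E_j)_{j\notin I}&\text{if }|I|=p\;,\\[1mm]
\det\left((\mathcal A_j)_{j\in I},\,b\right)\,
\det\begin{pmatrix}\mathcal E_j\\1\end{pmatrix}_{j\notin I}&\text{if }|I|=p-1\;.
\end{cases}
\end{equation*}
Write a bulk solution as a combination of the $\nu_j^k$. Cramer's rule and Laplace expansion
along the first $p$ rows give a formula of the kind found by Widom \cite{Widom}:
\begin{equation}
T_N=\sum_{|I|=p-1}\pm\Gamma_Iw_I^N\Big/\sum_{|I|=p}\pm\Gamma_Iw_I^N\;.
\label{eq:widom}
\end{equation}
The signs do not depend on $N$, and the zeros of the denominator are the eigenvalues in the disc.

\begin{defn}
The flock is \underline{generic} if the roots are finite, non-zero, and distinct for all but
finitely many $s$, and if on each disc as above no ratio $\nu_i/\nu_j$ ($i\neq j$) is constant
and no $\Gamma_I$ vanishes identically.
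\end{defn}

Appendix 1 shows that for almost every $P$ this holds for \emph{all} boundary conditions under
which the last agent responds to the leader.

\begin{theo}
i: A generic flock that is flock stable satisfies (A) and (B).\\
ii: Suppose in addition that $\mu=1$ is the only zero of $P(0,\cdot)$ on the unit circle, and
that we do not have $|\mu_p(0)|=|\mu_{p+1}(0)|<1$. Then $P$ is balanced. If $P$ is wave-like, the
flock has Type I or II. If it has Type I and $W(0)\neq0$, then $|R|\leq1$.
\label{theo:necessary}
\end{theo}

\PROOF
We use the following part of the Beraha--Kahane--Weiss theorem, in the form of
\cite[Theorem 1.5]{Sokal}. Let $f_N=\sum_i\gamma_iw_i^N$ be a finite sum, with $\gamma_i$ and
$w_i$ analytic on a domain and not identically zero. Suppose that the set where $\max_i|w_i|$ is
attained by two or more indices has empty interior. Then every point of that set is a limit of
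zeros of $f_N$.

Apply this to the denominator in (\ref{eq:widom}). The set in question is
$\{|\mu_p|=|\mu_{p+1}|\}$, which has empty interior because no ratio of roots is constant. There
are no eigenvalues in $\HH$ for large $N$. So $\HH\setminus\Omega$ is finite.

Let $s\in\HH$. If $a_j(s)=0$ for all $j\leq0$, then every vector supported on $\{1,\dots,p+1\}$
satisfies the bulk and rear equations. Some non-zero such vector also satisfies the $p$ front
equations with $z_0=0$, so $s$ is an eigenvalue. This is impossible, and in the same way
$a_j(s)\neq0$ for some $j\geq0$. Therefore $P(s,\cdot)\not\equiv0$, $\mu_{p+1}\neq0$, and
$\mu_p\neq\infty$, so that $|\mu_p/\mu_{p+1}|$ is continuous on $\HH$. On $\Omega$ it is the
spectral radius of the analytic matrix $F\otimes G$, and hence subharmonic. It is then
subharmonic on all of $\HH$, and the maximum principle gives $\HH\subset\Omega$.

On a dense subset of $\HH$ the roots have distinct moduli and all $\Gamma_I$ are non-zero. There
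(\ref{eq:widom}) gives $|T_N|^{1/N}\to|\mu_p|$, so (\ref{eq:laplace}) gives $|\mu_p|\leq1$. The
function $|\mu_p|$ is continuous and subharmonic on $\HH$, and tends to $0$ at infinity. Hence
$|\mu_p|<1$ on $\HH$, which proves (A). Condition (B) follows from
Proposition \ref{prop:special}i.

In part ii, (A) gives $|\mu_p(0)|\leq1$ and Lemma \ref{lem:behind} excludes $|\mu_p(0)|<1$. So
$\mu_p(0)=1$. By (A) and Lemma \ref{lem:circle}i, $P$ is balanced. If $P$ is wave-like, the root
$1$ is exactly double, so that either $\mu_{p+1}(0)$ or $\mu_{p-1}(0)$ equals $1$. The last
statement follows from Theorem \ref{theo:leading}.
\QED

\section{Applications}
\label{chap:applications}

\subsection*{Nearest Neighbor Flocks}

Let $\alpha=\alpha_0+\alpha_1s$, $\beta=\beta_0+\beta_1s$, and $\gamma=\gamma_0+\gamma_1s$ be
real polynomials. Consider
\begin{equation}
\begin{aligned}
Q(D)z_k&=\alpha(D)(z_{k-1}-z_k)+\gamma(D)(z_{k+1}-z_k)\qquad(1\leq k<N)\;,\\
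Q(D)z_N&=\beta(D)(z_{N-1}-z_N)\;.
\end{aligned}
\label{eq:nn}
\end{equation}
The model of \cite{CV} has $Q=s^2$, and we then put $a=1$. The model of \cite{HMV} has
$Q=s^3+as^2$ with $a$ real. The \emph{variable mass} and \emph{regular} boundary conditions of
\cite{CV} are $\beta=\alpha$ and $\beta=\alpha+\gamma$.

\begin{theo}
i: For all values of the parameters, if (\ref{eq:nn}) is flock stable, then
$\alpha_0=\gamma_0>0$, $\alpha_1\geq|\gamma_1|$, and the circle is not unstable. Thus
Conjecture 1 holds for both models.\\
ii: Suppose that the circle is stable and that $\beta=\alpha$ or $\beta=\alpha+\gamma$. Then the
flock has Type I and satisfies (A$^*$) and (B$^*$). It is flock stable if and only if
$\alpha_1\geq\gamma_1$.
\label{theo:nn}
\end{theo}

\PROOF
Here $P=Q+\alpha(1-1/\mu)+\gamma(1-\mu)$. Comparison with (\ref{eq:factor}) gives
\begin{equation}
\begin{gathered}
\alpha=\kappa\mu_1\;,\qquad\gamma=\kappa/\mu_2\;,\qquad
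Q+\alpha+\gamma=\kappa(1+\mu_1/\mu_2)\;,\\
A=\kappa\;,\qquad E=Q+\beta(1-1/\mu_2)=(1-1/\mu_2)(\kappa-\alpha+\beta)\;.
\end{gathered}
\label{eq:nnAE}
\end{equation}
If $\alpha_0=\gamma_0>0$ and $a>0$, expansion of $P(s,e^x)$ to third order shows that $P$ is
wave-like, with
\begin{equation}
c_+c_-=-\frac{\alpha_0}{a}\;,\qquad c_++c_-=\frac{\alpha_1-\gamma_1}{a}\;,\qquad
d_\pm=\frac{\alpha_1+\gamma_1-2(m-2)c_\pm^2}{2c_\pm(ac_\pm^2+\alpha_0)}\;.
\label{eq:nnc}
\end{equation}

Suppose the flock is flock stable. In the variables $z_k-z_{k-1}$ the matrix $M_N(0)$ is
triangular, so $\det M_N(0)=\beta_0\alpha_0^{N-1}$. This is positive for all large $N$. Hence
$\alpha_0>0$ and $\beta_0>0$.

We claim that (A) holds. If $\gamma\equiv0$, then $Q+\alpha$ has no zeros in $\HH$,
$\mu_1=\alpha/(Q+\alpha)$, $\mu_2=\infty$, and $T_N=\beta\mu_1^{N-1}/(Q+\beta)$. So (A) follows
from (\ref{eq:laplace}) and the maximum principle. If $\gamma\not\equiv0$, we check that the
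flock is generic. The ratio of the roots is not constant, since
$(Q+\alpha+\gamma)^2/\alpha\gamma$ is not. We have $\mathcal A_j=b=\alpha$ and
$\mathcal E_j=Q+\beta(1-1/\nu_j)$. So $\mathcal E_1-\mathcal E_2\not\equiv0$, and
\begin{equation*}
\alpha\,\mathcal E_1\mathcal E_2=Q\left[(Q+\beta)(\alpha-\beta)-\beta\gamma\right].
\end{equation*}
If the bracket vanished identically, then by degrees $Q=s^2$, $\alpha-\beta$ would be a non-zero
constant, and $\beta$ would be a divisor of $s^2$ of degree one. This contradicts $\beta_0>0$.
Thus Theorem \ref{theo:necessary}i gives (A).

By (\ref{eq:nnAE}), $\kappa$ is the root of larger modulus of
$X^2-(Q+\alpha+\gamma)X+\alpha\gamma$. For $s>0$ it is real and non-zero, and hence positive. At
$s=0$ the two roots are $\alpha_0$ and $\gamma_0$, so $\kappa\to\max\{\alpha_0,\gamma_0\}$ as
$s\to0$ in $\HH$. If $\alpha_0>\gamma_0$, then $\mu_1\to1$ and $P$ is not balanced. By
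Lemma \ref{lem:circle}i this contradicts (A). If $\alpha_0<\gamma_0$, then
$0<\mu_1(0)<1=\mu_2(0)$, which contradicts Lemma \ref{lem:behind}. So $\alpha_0=\gamma_0$.

By (\ref{eq:nnAE}) again, $Q+\alpha+\gamma$ has no zeros in $\HH\cup\{0\}$. This implies
$\alpha_1+\gamma_1\geq0$. It also implies $a>0$, since in the cubic case one zero is real and
negative. So the flock has Type I, and $W(0)=-\alpha_0\beta_0/c_-\neq0$.
Theorem \ref{theo:leading} gives $|c_-|\leq c_+$, that is, $\alpha_1\geq\gamma_1$. On $\HH$ we
now have
\begin{equation*}
|\alpha|^2-|\gamma|^2=(\alpha_1-\gamma_1)\left(2\alpha_0\sigma+(\alpha_1+\gamma_1)|s|^2\right)
\geq0\;.
\end{equation*}
Therefore $|1/\mu_2|=|\gamma/\kappa|\leq|\mu_1|<1$ on $\HH$. No root lies on the unit circle,
which proves part i.

In part ii, all zeros of $P(s,-1)=Q+2\alpha+2\gamma$ have negative real part. With
Lemma \ref{lem:circle} and the Routh--Hurwitz criterion this gives $\alpha_0=\gamma_0>0$, $a>0$,
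and $a(\alpha_1+\gamma_1)>2(m-2)\alpha_0$. So the flock has Type I and (A$^*$) holds. For the two
boundary conditions, $\kappa-\alpha+\beta$ equals $\kappa$ or $\kappa(1+1/\mu_2)$. Since
$|\mu_2|>1$ on $\HB\setminus\{0\}$ and $W(0)=-\alpha_0\beta_0/c_-$, (B$^*$) holds. If
$\alpha_1>\gamma_1$, then $|R|<1$. If $\alpha_1=\gamma_1$, then $R=-1$ and $ac_\pm^2=\alpha_0$, so
$d_+>0>d_-$ by (\ref{eq:nnc}). Now apply Theorem \ref{theo:main} and part i.
\QED

\REMARK
For $Q=s^2$ and $\beta=\alpha$, the flock stability in part ii also follows from the energy
estimate in \cite{HKA}.

\REMARK
If $Q=s^2$ and the circle is stable, then $d_+>0>d_-$. So Theorem \ref{theo:main}iii, equation
(\ref{eq:amplitudes}), and Proposition \ref{prop:gauss} prove the formulas for amplitudes,
periods, and velocities in \cite[Theorem 3.5]{CV}, for both boundary conditions of that paper.
They also explain the relative error $N^{-1/2}$ in the amplitudes that was observed there.
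Theorem \ref{theo:main} likewise proves the formulas of \cite[Theorem 6]{HMV}, and those of
\cite[Theorems 5.2 and 5.3]{HCCV} when the circle is stable and the boundary conditions satisfy
(B$^*$).

\subsection*{Next Nearest Neighbor Flocks}

Consider, for $1\leq k\leq N$,
\begin{equation}
\ddot z_k=25z_{k-1}-60z_k+45z_{k+1}-10z_{k+2}+5\dot z_{k-1}-10\dot z_k+7\dot z_{k+1}
-2\dot z_{k+2}\;,
\label{eq:example}
\end{equation}
where $z_{N+1}$ and $z_{N+2}$ stand for $z_N$. This flock belongs to the class studied in
\cite{HCCV}.

\begin{theo}
With periodic boundary conditions, (\ref{eq:example}) is unstable for every $N\geq9$. On the line
it is asymptotically stable for every $N\geq3$, and $\sup_t|z_0-z_N|=N/5+O(\sqrt N)$. Thus
Conjecture 1 is false for next nearest neighbor flocks.
\label{theo:counter}
\end{theo}

\PROOF
We have $p=1$, $q=2$, and
\begin{equation*}
P=\left(s+5-5/\mu\right)\left(s+5-7\mu+2\mu^2\right).
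\end{equation*}
For $\mu=e^{i\vartheta}$, the zero $s$ of the second factor has real part
$(1-\cos\vartheta)(4\cos\vartheta-3)$. This is positive for $\vartheta=2\pi/N$ and $N\geq9$.

The roots are $\mu_1=5/(s+5)$ and $\mu_{2,3}=(7\mp r)/4$, where $r=\sqrt{9-8s}$ and
$\re r\geq0$. We check that they are correctly ordered and satisfy (A$^*$). Clearly $|\mu_1|<1$
on $\HB\setminus\{0\}$. Let $s=i\omega\neq0$, and let $\mu=1-x+iy$ be a zero of the second
factor. Then
\begin{equation*}
2y^2=x(3+2x)\;,\qquad\omega^2=y^2(3+4x)^2\;,\qquad|\mu|^2=1-x/2+2x^2\;.
\end{equation*}
If $x\leq0$, then $|\mu|\geq1>|\mu_1|$. If $x>0$, then $\omega^2\geq27x/2$, and so
\begin{equation*}
|\mu/\mu_1|^2=(1+\omega^2/25)\,|\mu|^2\geq(1+x/2)(1-x/2+2x^2)>1\;.
\end{equation*}
The function $\max_{j=2,3}|\mu_1/\mu_j|$ is subharmonic for $s\neq-5$ and tends to $0$ at
infinity. So (A$^*$) holds.

The flock has Type I, with $c_+=5$, $c_-=-3$, and $R=-3/5$. Direct computation gives
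\begin{equation*}
A=(s+5)^2\;,\qquad E=\begin{pmatrix}s^2+5s+25&-5(s+5)\\-5(s+5)&(s+5)^2\end{pmatrix},\qquad
W=(s+5)^5\;.
\end{equation*}
So (B$^*$) holds and Theorem \ref{theo:main}i applies.

It remains to prove stability for each $N\geq3$. For $s\neq-5$, solve the recurrence backward
from $z_N=z_{N+1}=z_{N+2}=1$. Then $s$ is an eigenvalue exactly when $z_0=0$. By Lagrange
interpolation, $z_0=\sum_i\mu_i^{-N}\prod_{j\neq i}(1-\mu_j)/(\mu_i-\mu_j)$. Using
$1-\mu_1=s\mu_1/5$ and $(1-\mu_2)(1-\mu_3)=s/2$, this becomes
\begin{equation*}
\mu_1^N\left(1+\mu_1-\tfrac25\mu_1^2\right)z_0=1+X\;,\qquad
X=K_3\Big(\frac{\mu_1}{\mu_2}\Big)^N-K_2\Big(\frac{\mu_1}{\mu_3}\Big)^N,\qquad
K_j=\frac{4\mu_1(\mu_j-1)(\mu_j-\mu_1)}{5r}\;.
\end{equation*}
So $X$ is rational, has no pole other than $-5$, and vanishes at infinity. On the imaginary axis
we have $\re r\geq3$, $|\mu_1r|\leq5$, $|\mu_1(1-\mu_1)|\leq\frac12$, and
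$|\mu_j-1|\leq(3+|r|)/4\leq|r|/2$ for $j=2,3$. Therefore
\begin{equation*}
|K_j|\leq\frac45\left(\frac{|\mu_1|(3+|r|)^2}{16|r|}+\frac14\right)
\leq\frac45\left(\frac{9+5}{16}+\frac14\right)=\frac9{10}\;.
\end{equation*}
Also $|\mu_1/\mu_2|\leq1$ and $|\mu_1/\mu_3|\leq2/5$ there. Hence
$|X|\leq\frac9{10}(1+(2/5)^N)<1$ for $N\geq3$. By the maximum principle this bound holds on
$\HB$, so $z_0\neq0$ there.
\QED

\REMARK
Here $d_+=1/50$ and $d_-=1/54$. The returning wave is amplified, which destabilizes the circle.
But a signal from the leader loses more on its way out than it gains on its way back, and flock
stability tests only such signals. Since $d_+>\max\{0,d_-\}$, the hypotheses of
Theorem \ref{theo:main}i persist under small changes of the coefficients that keep the flock
decentralized and balanced. (Use (\ref{eq:phi}) near $s=0$ and compactness elsewhere.) So the
counterexample is not an isolated one.

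\subsection*{Cutting the Circle Open}

A flock that is stable on the circle can be unstable on the line \cite[Section 3]{HCCV}. The next
result shows that when $c_++c_-\geq0$, and $P$ is non-degenerate, this can always be repaired at
the ends.

\begin{prop}
Let the circle be stable and let $P$ be wave-like, with $d_\pm\neq0$ and $c_++c_-\geq0$. Then
there are boundary conditions for which (B$^*$) holds and the flock is flock stable.
\end{prop}

\PROOF
By Lemma \ref{lem:circle}, (A$^*$) holds, and the flock has Type II, or Type I with
$-1\leq R<0$ and $d_+>0>d_-$. By Theorem \ref{theo:main} it is enough to obtain (B$^*$). For a
large fixed $n$, choose
\begin{equation*}
(D+1)^mz_k=(1+mD)z_0\quad(k\leq p)\;,\qquad(D+1)^mz_k=(1+mD)z_{N-n}\quad(k>N-q)\;.
\end{equation*}
Then $A=(s+1)^mI$ and $\det E=(s+1)^{mq}(1-f_n)$, where
$f_n=(1+ms)(s+1)^{-m}(G^n\mathbf 1)_1$ and $\mathbf 1=(1,\dots,1)^T$. As $n\to\infty$, $f_n\to0$
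uniformly on $\{s\in\HB:|s|\geq\delta\}$, and in Type II on all of $\HB$.

In Type I, near $s=0$, the matrix $G$ has the simple dominant eigenvalue $e^{-\phi_-}$, and
$G(0)\mathbf 1=\mathbf 1$. So $f_n=\exp(-n\phi_-+g_n)$ on a fixed disc. Here $g_n$ is analytic,
bounded uniformly in $n$, real for real $s$, and $g_n(0)=0$. For small $s\in\HB$ we have
$\re g_n\leq C(\sigma+\omega^2)$ and $\re\phi_-\geq c_0(\sigma+\omega^2)$. Thus for large $n$ we
get $|f_n|<1$ on $\HB\setminus\{0\}$ and $f_n'(0)\neq0$. This gives (B$^*$).
\QED

\section{Appendix 1: Generic Flocks}

Say that $P$ has \emph{full monodromy} if its roots are finite, non-zero, and distinct for all
but finitely many $s$, and analytic continuation in $s$ realizes every permutation of them.

\begin{lem}
If $P$ has full monodromy, then the flock is generic for all boundary conditions for which
$T_N\not\equiv0$ for some large $N$.
\end{lem}

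\PROOF
Neither sum in (\ref{eq:widom}) vanishes identically. So some $\Gamma_I$ with $|I|=p$ and some
$\Gamma_I$ with $|I|=p-1$ are not identically zero. By continuation the same is true of all of
them. If one ratio of roots were constant, then all would be. But $\mu_1/\mu_{p+q}\to0$ as
$s\to\infty$.
\QED

A flock with $T_N\equiv0$ for all large $N$ is not flock stable. So for such $P$,
Theorem \ref{theo:necessary} applies to all boundary conditions.

\begin{lem}
Fix $m$, $p$, and $q$. Among all associated polynomials, and also among the balanced ones, those
without full monodromy lie in a proper algebraic subset.
\end{lem}

\PROOF
Both families are real affine spaces, so we may allow complex coefficients. For small
$\epsilon\neq0$, the function $f(\mu)=\mu^q+\mu^{-p}+\epsilon\mu$ has $p+q$ simple critical points
in $\CC\setminus\{0\}$, with distinct critical values. Rescale $\mu$ and add a constant so that
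$f(1)=f'(1)=0$. The monodromy group of $f(\mu)=-t$ is transitive and generated by transpositions,
so it is the symmetric group. Now $P=s^m+f(\mu)$ belongs to both families. Its monodromy group is
a normal subgroup of that of $f$, because $\CC(s)/\CC(s^m)$ is Galois. It contains a
transposition, because $f$ has a non-zero critical value. So this $P$ has full monodromy.

Full monodromy is witnessed by finitely many loops, so it persists under small perturbations. For
finite, non-zero, distinct roots it is equivalent to the irreducibility in $\CC[s,y,X]$ of the
Galois resolvent $\prod_\pi\big(X-a_q\sum_jy_j\nu_{\pi(j)}\big)$, where $\pi$ runs over all
permutations. This is a constructible condition on the coefficients of $P$. A constructible set
with non-empty interior contains the complement of a proper algebraic subset.
\QED

\begin{thebibliography}{99}

\bibitem{BW} R. M. Beam, R. F. Warming, \emph{The asymptotic spectra of banded Toeplitz and
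quasi-Toeplitz matrices}, NASA Technical Memorandum 103900, 1991.

\bibitem{CV} C. E. Cantos, J. J. P. Veerman, \emph{Transients in the synchronization of
oscillator arrays}, arXiv:1308.4919.

\bibitem{CVH} C. E. Cantos, J. J. P. Veerman, D. K. Hammond, \emph{Signal velocity in oscillator
networks}, arXiv:1307.7143.

\bibitem{FS} A. Farnam, A. Sarlette, \emph{String stability towards leader thanks to asymmetric
bidirectional controller}, arXiv:1603.05498.

\bibitem{GKS} B. Gustafsson, H.-O. Kreiss, A. Sundstr\"om, \emph{Stability theory of difference
approximations for mixed initial boundary value problems II}, Math. Comp. 26, 1972.

\bibitem{HCCV} J. Herbrych, A. G. Chazirakis, N. Christakis, J. J. P. Veerman, \emph{Dynamics of
locally coupled agents with next nearest neighbor interaction}, arXiv:1506.07381.

\bibitem{HKA} I. Herman, S. Knorn, A. Ahl\'en, \emph{Disturbance scaling in bidirectional vehicle
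platoons with different asymmetry in position and velocity coupling}, arXiv:1604.00868.

\bibitem{HMV} I. Herman, D. Martinec, J. J. P. Veerman, \emph{Transients of platoons with
asymmetric and different Laplacians}, arXiv:1504.06075.

\bibitem{MHS} D. Martinec, I. Herman, M. \v{S}ebek, \emph{On the necessity of symmetric
positional coupling for string stability}, arXiv:1603.06970.

\bibitem{SaSch} B. Sandstede, A. Scheel, \emph{Absolute and convective instabilities of waves on
unbounded and large bounded domains}, Physica D 145, 2000.

\bibitem{SchSp} P. Schmidt, F. Spitzer, \emph{The Toeplitz matrices of an arbitrary Laurent
polynomial}, Math. Scand. 8, 1960.

\bibitem{Sokal} A. D. Sokal, \emph{Chromatic roots are dense in the whole complex plane},
Combin. Probab. Comput. 13, 2004.

\bibitem{TVS} F. M. Tangerman, J. J. P. Veerman, B. D. Sto\v{s}i\'c, \emph{Asymmetric
decentralized flocks}, IEEE Trans. Automat. Control 57, 2012.

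\bibitem{Tref} L. N. Trefethen, \emph{Stability of finite-difference models containing two
boundaries or interfaces}, Math. Comp. 45, 1985.

\bibitem{VHB} J. J. P. Veerman, D. K. Hammond, P. E. Baldivieso, \emph{Spectra of tridiagonal
matrices}, arXiv:1801.04977.

\bibitem{VST} J. J. P. Veerman, B. D. Sto\v{s}i\'c, F. M. Tangerman, \emph{Automated traffic and
the finite size resonance}, J. Stat. Phys. 137, 2009.

\bibitem{Widom} H. Widom, \emph{On the eigenvalues of certain Hermitian operators},
Trans. Amer. Math. Soc. 88, 1958.

\end{thebibliography}

\end{document}
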